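\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,hyperref}

\title{An output-sensitive algorithm for rational cp-factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\sf T}}
\newcommand{\sn}{\mathcal{S}^n}
\newcommand{\cpn}{\mathcal{CP}^n}
\newcommand{\copn}{\mathcal{COP}^n}
\newcommand{\cpnrat}{\widetilde{\mathcal{CP}}^n}
\newcommand{\ML}{\mathcal{L}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\MQ}{\mathcal{Q}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\lin}{span}

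\begin{document}

\begin{abstract}
We give a deterministic algorithm which finds a rational cp-factorization of any $n\times n$ matrix that has one, including matrices on the boundary of the completely positive cone. Its running time is $3^n$ times a polynomial in the sizes of the matrix and of its smallest rational cp-factorization. Under the exponential time hypothesis, $3^n$ cannot be replaced by $2^{o(n)}$. For fixed rank, the running time can be made polynomial in the size of the matrix alone. Moreover, if the vectors of some rational cp-factorization are known up to an entrywise relative error $c/\sqrt{\log 2n}$, for a small constant $c$, then an exact one can be found in time polynomial in the sizes of the input and of that factorization.
\end{abstract}

\maketitle

\section{Introduction}

Many hard optimization problems can be written as linear problems over the cone of completely positive matrices
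\[
\cpn=\cone\{xx^\T : x\in\R^n_{\ge0}\}
\]
or over its dual, the cone $\copn$ of symmetric matrices $B$ with $x^\T Bx\ge0$ for all $x\in\R^n_{\ge 0}$. To turn a computation with $\cpn$ into a proof one needs exact certificates. Membership of a rational matrix $A$ is certified by a \emph{rational cp-factorization}
\begin{equation}\label{eq:fact}
A=\sum_{j=1}^m\alpha_jv_jv_j^\T\quad\text{with}\quad\alpha_j\in\Q_{\ge0},\ v_j\in\Z^n_{\ge0}.
\end{equation}
We write $\cpnrat$ for the set of matrices which have one. Non-membership is certified by a \emph{separating witness}, a matrix $B\in\copn$ with $\langle A,B\rangle<0$.

Since the membership problem is NP-hard \cite{DG}, one expects some exponential cost. The question of this paper is whether a short exact certificate can be found at about the cost of the classical copositivity tests, which inspect all $2^n$ principal submatrices. Earlier work is of three kinds:
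\begin{enumerate}
\item Numerical methods, such as those of Nie \cite{Nie} and of Groetzner and D\"ur \cite{GD}. They are often fast, but their factorizations are approximate.
\item Exact methods from real algebra and convex optimization. Quantifier elimination, as used by Berman and Rothblum \cite{BR}, works over the real algebraic numbers. The ellipsoid method of Anstreicher, Burer, and Dickinson \cite[Section 3.3]{D} gives rational factorizations, but only in the interior of $\cpn$.
\item The simplex algorithm of Dutour Sikiri\'c, Sch\"urmann, and Vallentin \cite{DSV}, developed further in \cite{DS,OS1,OS2}. With suitable pivots it factorizes every matrix in $\cpnrat$, but it comes without a bound on the running time. On one $5\times5$ matrix of rank $3$, which has a factorization with one-digit entries, it ran for about ten days. For $A=vv^\T$ with $v=(a,1)^\T$, the Farey walk of \cite[Section 4]{DSV} takes $a-1$ pivots, which is exponential in the size of the factorization.
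\end{enumerate}

In this paper we answer the question affirmatively, up to the base of the exponential. Let the \emph{height} $h(A)$ of $A\in\cpnrat$ be the least integer $H\ge2$ such that \eqref{eq:fact} is possible with all $\|v_j\|\le H$. Writing down any rational cp-factorization takes $\Omega(\log h(A))$ bits. In Section~\ref{sec:alg} we factorize every $A\in\cpnrat$ in time
\[
3^n\cdot\poly(\size A,\ \log h(A)),
\]
where the polynomial does not depend on $n$ (Theorem~\ref{thm:main}). As far as we know, no bound of this form was available on the boundary of $\cpn$. The factor $3^n$ can be dropped if the graph of $A$ has bounded clique number. The same algorithm solves completely positive feasibility problems which have a solution in $\cpnrat$, without a Slater condition (Theorem~\ref{thm:general}).

The obstacle is the following. To obtain exact answers from the ellipsoid method one needs a bound on the size of the cuts which is independent of the query. A copositivity test does not provide such a bound. Asking for an integer vector $v\ge0$ with $\|v\|\le H$ and $v^\T Bv<0$ does, but this is a nonconvex integer quadratic program. Such programs were recently solved in polynomial time in each fixed dimension \cite{AH2}, with an exponent depending on the dimension, and in general they are W[1]-hard in the dimension \cite{H}. Our main new tool, in Section~\ref{sec:short}, solves a relaxed problem: if such a $v$ exists, it finds one of norm at most $(2^nH)^{3n+5}$, whatever the size of $B$.

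In Section~\ref{sec:round} we connect numerical and exact methods. Suppose that the vectors of a factorization \eqref{eq:fact} have norm at most $H$ and are known, up to scaling, with a small relative error in each entry. Then an exact factorization can be found in time polynomial in the input size and $\log H$, with no exponential factor (Theorem~\ref{thm:round}). The admissible error is of order $1/\sqrt{\log 2n}$ and does not depend on $H$. For $n\le512$ an error of ten percent is allowed.

In Section~\ref{sec:rank} we bound $\log h(A)$ linearly in $\size A$ for matrices of fixed rank, which gives a polynomial time algorithm in the usual sense. For unbounded rank we make no claim that $\log h(A)$ is polynomial in $\size A$. In Section~\ref{sec:lower} we show, under standard complexity assumptions, that the dependence on $n$ must be exponential and that the exponent for fixed rank must grow with the rank. Our results concern worst-case complexity; we have not implemented the algorithms.

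\section{Short negative vectors}\label{sec:short}

\subsection{Notation}

Let $\sn$ be the space of real symmetric $n\times n$ matrices with the trace inner product, and write $B[x]=x^\T Bx$. Norms of vectors are Euclidean, $e$ is the all-ones vector, and $\Delta=\{x\in\R^n_{\ge0}:e^\T x=1\}$. By $\size$ we mean binary encoding length, and running times count bit operations. Rational subspaces are given by bases. For an integer $H\ge2$ we put
\[
D_H=\{v\in\Z^n_{\ge0}:0<\|v\|\le H\},\qquad H_1=2^nH,\qquad \widehat H=H_1^{3n+5}.
\]

For $I\subseteq\{1,\dots,n\}$ let $\R^I$ be the corresponding coordinate subspace. The support $\supp L$ of a subspace $L$ is the smallest $I$ with $L\subseteq\R^I$.

\begin{definition}
A nonzero rational subspace $L\subseteq\R^n$ \emph{carries} a vector $v\ge0$ if $v\in L\subseteq\R^{\supp v}$. The \emph{cost} of $L$ is
\[
\omega(L)=\sum_{j<\dim L}\binom{|\supp L|}{j}\le\min\left\{2^{|\supp L|},\,(n+1)^{\dim L-1}\right\}.
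\]
\end{definition}

For instance, every $v\in D_H$ is carried by $\R^{\supp v}$.

\subsection{Two standard subroutines}

\begin{lemma}\label{lem:qp}
Let $B\in\sn$ be rational and let $U\subseteq L$ be rational subspaces. In time $\omega(L)$ times a polynomial in the input size one can find a rational minimizer of $B[x]$ on $U\cap\Delta$, of polynomial size, or detect that $U\cap\Delta$ is empty.
\end{lemma}

\begin{proof}
Let $x$ be a minimizer with inclusion-minimal support. It is a local minimizer on the affine space $E=\{y\in U\cap\R^{\supp x}:e^\T y=1\}$. So it is stationary on $E$, and $B[u]\ge0$ for all directions $u$ of $E$. If $B[u]=0$ for a direction $u\ne0$, then the objective is constant on $x+\R u$, and we can move to a minimizer of smaller support. Hence $x$ is the only stationary point on $E$.

The nonzero subspace $U\cap\R^{\supp x}$ is cut out of $U$ by fewer than $\dim L$ equations $y_k=0$ with $k\in\supp L$. We try all such sets of equations. Whenever the linear system for a stationary point has a unique solution and this solution is nonnegative, we keep it. The best point kept is a minimizer.
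\end{proof}

\begin{lemma}\label{lem:lll}
Let $U\subseteq\R^n$ be a rational subspace and let $F\in\sn$ be rational with $F[x]\ge\|x\|^2$ on $U$. In polynomial time one can find a basis $b_1,\dots,b_d$ of the lattice $U\cap\Z^n$ and an index $0\le k\le d$ such that $F[b_i]\le H_1^2$ for $i\le k$, and every $v\in U\cap\Z^n$ with $F[v]\le2H^2$ lies in $\lin\{b_1,\dots,b_k\}$.
\end{lemma}

\begin{proof}
Compute an LLL-reduced basis with respect to $F$, with Gram--Schmidt vectors $b_i^*$. It satisfies $F[b_i]\le2^{j-1}F[b_j^*]$ for $i\le j$, see \cite[(1.7)]{LLL}. Let $k$ be the last index with $F[b_k^*]\le2H^2$, or $k=0$ if there is none. Then $F[b_i]\le2^nH^2\le H_1^2$ for $i\le k$. A lattice vector whose last nonzero coefficient has index $j>k$ satisfies $F[v]\ge F[b_j^*]>2H^2$.
\end{proof}

\subsection{Passing to a subspace}

Consider the form $(x_1-ax_2)^2-\delta x_2^2$ with a positive integer $a$ and a tiny $\delta>0$. It is negative only in a thin wedge, so rounding a minimizer to a fixed grid can destroy negativity. On the line through $(a,1)^\T$, however, the form is as negative as its norm on that line allows. The next lemma finds such a subspace in general. Detecting thin directions by lattice reduction is an idea from \cite[Chapter 6]{GLS}. Here we apply it to a quadratic form, which we rescale after every restriction. Put
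\[
\varepsilon=\frac1{2n^2H_1^{2n}}.
\]

\begin{lemma}\label{lem:reg}
Given a rational $B\in\sn$, a rational subspace $L$, and $H$, one can compute in polynomial time a rational subspace $U\subseteq L$ such that:
\begin{enumerate}
\item[(i)] $U$ has a basis of integer vectors of norm at most $H_1$.
\item[(ii)] $U$ contains every $v\in L\cap\Z^n$ with $\|v\|\le H$ and $B[v]<0$.
\item[(iii)] If $U\ne\{0\}$, then there are $\nu>0$ and a unit vector $u\in U$ with
\[
B[u]<-\varepsilon\nu\qquad\text{and}\qquad|x^\T By|\le\nu\|x\|\|y\|\quad\text{for all }x,y\in U.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:lll} to $L$ and the identity matrix, and let $U=\lin\{b_1,\dots,b_k\}$. Then (i) and (ii) hold. We repeat the following step.

Let $\Pi$ be the orthogonal projection onto $U$, and let $\nu$ be the sum of the absolute values of the entries of $\Pi B\Pi$. The spectral norm $\rho$ of this matrix satisfies $\rho\le\nu\le n^2\rho$. If $\nu=0$, there is no vector as in (ii), and we return $\{0\}$. If $B+\varepsilon\nu\,\mathrm{Id}$ is not positive semidefinite on $U$, then (iii) holds, and we return $U$.

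Otherwise put
\[
F=2\,\mathrm{Id}+\frac{B}{\varepsilon\nu}.
\]
As a form on $U$, it has all eigenvalues at least $1$, and the vectors in (ii) satisfy $F[v]\le2H^2$. We apply Lemma~\ref{lem:lll} to $U$ and $F$ and replace $U$ by $\lin\{b_1,\dots,b_k\}$. This preserves (i) and (ii).

We claim that $k$ is smaller than the previous dimension $d$. The eigenvalues of $B$ on the previous subspace are at least $-\varepsilon\nu>-\rho$, so $\rho$ is one of them. Thus $F$ has an eigenvalue larger than $\rho/(\varepsilon\nu)\ge2H_1^{2n}$. The Gram determinant of $b_1,\dots,b_d$ with respect to $F$ is the product of the eigenvalues of $F$ and the Euclidean Gram determinant, which is a positive integer. So it exceeds $H_1^{2n}$. If $k=d$, Hadamard's inequality would bound it by $H_1^{2d}$, a contradiction.

Hence we stop after at most $n+1$ steps. By (i), the sizes of the numbers do not accumulate from step to step.
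\end{proof}

\subsection{Finding a short negative vector}

\begin{theorem}\label{thm:short}
There is an algorithm which, given a rational $B\in\sn$, a nonzero rational subspace $L$, and $H$, runs in time $\omega(L)\cdot\poly(\size B,\size L,\log H)$ and either fails or returns $w\in D_{\widehat H}$ with $B[w]<0$. It does not fail if $L$ carries a vector $v\in D_H$ with $B[v]<0$.
\end{theorem}

\begin{proof}
Compute $U$ by Lemma~\ref{lem:reg}, and a minimizer $x$ of $B$ on $U\cap\Delta$ by Lemma~\ref{lem:qp}. Fail if there is none. By the algorithmic version of Carath\'eodory's theorem write $x=\sum_i\lambda_ig_i$ with at most $n$ terms, where $\lambda_i\ge0$ and the $g_i$ are primitive integer generators of extreme rays of $U\cap\R^n_{\ge0}$. Put
\[
w=\sum_i\lfloor\widehat H\lambda_i\rfloor g_i.
\]
Return $w$ if $B[w]<0$, and fail otherwise. We have $0\le w\le\widehat Hx$ entrywise and $\|x\|\le1$, so $\|w\|\le\widehat H$.

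Suppose now that $L$ carries $v\in D_H$ with $B[v]<0$. Then $v\in U$, and we take $\nu$ and $u$ from Lemma~\ref{lem:reg}(iii). The unit vector $u$ is supported in $\supp v$, where the entries of $v$ are at least $1$. Therefore $v\pm u\ge0$. Since
\[
\tfrac12\bigl(B[v+u]+B[v-u]\bigr)=B[v]+B[u]<-\varepsilon\nu
\]
and $e^\T(v\pm u)\le2\sqrt nH$, scaling one of these two vectors into $\Delta$ shows that
\[
B[x]\le-\eta\nu\quad\text{with}\quad\eta=\frac{\varepsilon}{4nH^2}.
\]

Next we bound the rounding error. Let $G$ be the $n\times d$ matrix formed by the basis in Lemma~\ref{lem:reg}(i). An extreme ray of $U\cap\R^n_{\ge0}$ is spanned by $\pm Gz$, where $z$ is the vector of cofactors of $d-1$ linearly independent rows of $G$. Up to sign, the nonzero entries of $Gz$ are $d\times d$ minors of $G$ on distinct row sets. By the Cauchy--Binet formula and Hadamard's inequality, $\|g_i\|\le\sqrt{\det G^\T G}\le H_1^n$. Hence $w/\widehat H=x+y$ with $y\in U$ and
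\[
\|y\|\le\frac{nH_1^n}{\widehat H}\le\frac\eta3,
\]
because $3nH_1^n/\eta=24n^4H^2H_1^{3n}$ and $24n^4\le2^{5n}$. We conclude that
\[
B[w/\widehat H]\le\nu\left(-\eta+\frac{2\eta}3+\frac{\eta^2}9\right)<0.\qedhere
\]
\end{proof}

\section{Algorithms}\label{sec:alg}

\subsection{The ellipsoid method}

A \emph{separation oracle} for a convex set $K\subseteq\R^d$ receives a rational point $y$. It either confirms $y\in K$ or returns a rational $c\neq0$ with $c^\T x<c^\T y$ for all $x\in K$. The answers of all our oracles have size polynomial in the sizes of the query and of the problem data.

We use the following result of Gr\"otschel, Lov\'asz, and Schrijver \cite[Theorem 6.4.1]{GLS}. There is a deterministic algorithm $\ME$ which is given $d$, $\varphi$, and a separation oracle for a polyhedron $P\subseteq\R^d$ that can be defined by rational inequalities of size at most $\varphi$ each. It finds a point of $P$ or asserts that $P$ is empty, in oracle-polynomial time in $d$ and $\varphi$.

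\subsection{Description and analysis of the algorithm}

We treat a general completely positive feasibility problem, given by a rational polyhedron
\[
\MQ=\{X\in\sn:\langle A_i,X\rangle\le b_i\text{ for }i=1,\dots,m\}.
\]
We may assume $b\ne0$, as otherwise $0\in\MQ$. For a finite set $W\subseteq\Z^n_{\ge0}$ let
\[
Y(W)=\Bigl\{y\in\R^m:y\ge0,\ b^\T y\le-1,\ \sum_iy_iA_i[w]\ge0\text{ for all }w\in W\Bigr\}.
\]
By Farkas' lemma,
\begin{equation}\label{eq:farkas}
Y(W)=\emptyset\quad\Longleftrightarrow\quad\MQ\cap\cone\{ww^\T:w\in W\}\ne\emptyset.
\end{equation}
Algorithm~1 runs the ellipsoid method on this dual system with a relaxed oracle, and then solves the primal system on the generated vectors. This scheme is familiar from \cite{KK,CV}.

\medskip
\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Input:} $\MQ$, a finite list $\ML$ of nonzero rational subspaces, an integer $H\ge2$.\\
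\textbf{Output:} A rational cp-factorization of a matrix in $\MQ$, or failure.
\begin{enumerate}
\item[1.] Put $W=\emptyset$. Compute a bound $\varphi=\poly(\size\MQ,\log H)$ for the size of each inequality defining $Y(D_{\widehat H})$.
\item[2.] Run $\ME$ with parameters $m$ and $\varphi$. Answer a query $y$ as follows.
\begin{enumerate}
\item[(a)] If $y\ge0$ or $b^\T y\le-1$ is violated, return a violated inequality.
\item[(b)] Otherwise apply Theorem~\ref{thm:short} to $B=\sum_iy_iA_i$ and each $L\in\ML$. If all calls fail, stop and fail. Otherwise add the first vector $w$ found to $W$, and return its inequality.
\end{enumerate}
\item[3.] Use linear programming to find rational $\alpha_w\ge0$ with $\sum_{w\in W}\alpha_www^\T\in\MQ$. Output this factorization, or fail if there is none.
\end{enumerate}
\end{minipage}}\\[1ex]
{\sc Algorithm 1.} Rational cp-factorization with a height parameter
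\end{center}
\medskip

\begin{theorem}\label{thm:general}
Algorithm~1 runs in time
\[
\Bigl(\sum_{L\in\ML}\omega(L)\Bigr)\cdot\poly\Bigl(\size\MQ,\ \max_{L\in\ML}\size L,\ \log H\Bigr),
\]
and its output uses only vectors from $D_{\widehat H}$. It succeeds if $\MQ$ contains a matrix $X=\sum_j\alpha_jv_jv_j^\T$, where $\alpha_j\ge0$ and each $v_j\in D_H$ is carried by a member of $\ML$.
\end{theorem}

\begin{proof}
Every answer in Step~2 is a defining inequality of $Y(D_{\widehat H})$ which is violated by the query. So Step~2 is an initial segment of a correct run of $\ME$ on this polyhedron. The number of queries, their sizes, and $|W|$ are therefore polynomially bounded. The time bound follows from Theorem~\ref{thm:short}.

Let $X$ be as in the statement. Whenever Step~2(b) is reached we have
\[
\sum_j\alpha_jB[v_j]=\sum_iy_i\langle A_i,X\rangle\le b^\T y<0.
\]
So $B[v_j]<0$ for some $j$, and the call for a subspace carrying $v_j$ succeeds. Hence $\ME$ runs to its end. As $D_H\subseteq D_{\widehat H}$, the polyhedron $Y(D_{\widehat H})$ is empty by \eqref{eq:farkas}, and $\ME$ asserts emptiness.

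Now let $W$ be the final set. All answers given were also correct answers for $Y(W)$, and $\varphi$ is a valid size bound for this polyhedron too. The same run is thus a correct run of $\ME$ on $Y(W)$. It follows that $Y(W)$ is empty, and Step~3 succeeds by \eqref{eq:farkas}.
\end{proof}

\subsection{Factorizing a given matrix}

The graph of $A$ has the vertices $1,\dots,n$ and an edge $ij$ whenever $i\ne j$ and $A_{ij}\ne0$.

\begin{theorem}\label{thm:main}
Let $0\neq A\in\cpnrat$ have rank $r$, and let $\kappa$ be the number of nonempty cliques of its graph. Without knowledge of $h(A)$, a rational cp-factorization of $A$ can be computed deterministically in time
\[
\min\bigl\{3^n,\ \kappa^2,\ (n+1)^{2r}\bigr\}\cdot\poly(\size A,\ \log h(A)).
\]
It has at most $\binom{n+1}2$ vectors, each of norm at most $(2^{n+1}h(A))^{3n+5}$.
\end{theorem}

\begin{proof}
If $v\neq 0$ occurs with a positive coefficient in a cp-factorization of $A$, then $\supp v$ is a clique and $v\in\range A$. So each of the following lists contains a subspace carrying $v$.
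\begin{enumerate}
\item All nonzero coordinate subspaces. The total cost is at most $\sum_I2^{|I|}=3^n$.
\item The subspaces $\R^I$ for nonempty cliques $I$. Since $2^{|I|}\le\kappa+1$, the total cost is at most $2\kappa^2$. The cliques can be listed in time $\kappa\cdot\poly(n)$.
\item The subspaces cut out of $\range A$ by fewer than $r$ equations $x_k=0$. One of them is $\range A\cap\R^{\supp v}$. There are at most $(n+1)^{r-1}$ of them, each of cost at most $(n+1)^{r-1}$.
\end{enumerate}
For each list we run Algorithm~1 with $\MQ=\{A\}$ and $H=2,4,8,\dots$, and we interleave the three computations. By Theorem~\ref{thm:general}, each would succeed with some $H<2h(A)$. We stop at the first success and reduce the number of vectors by Carath\'eodory's theorem.
\end{proof}

\subsection{General input}

Separating witnesses are easier to find, since they form a convex set. We use a direct consequence of the theorem of Gr\"otschel, Lov\'asz, and Schrijver.

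\begin{lemma}\label{lem:point}
Let $K\subseteq\R^d$ be a convex set with a separation oracle. If $K$ contains a rational point of size $\sigma$, then some rational point of $K$ can be found in oracle-polynomial time in $d$ and $\sigma$, without knowledge of $\sigma$.
\end{lemma}

\begin{proof}
Run $\ME$ for $\varphi=d+1,d+2,\dots$, using the oracle of $K$. Stop as soon as a query or an output lies in $K$. Up to that moment all answers are correct for every polyhedron $P\subseteq K$. Taking $P=\emptyset$ bounds the time of each run. If $p\in K$ has size $\sigma$, then $P=\{p\}$ is admissible for some $\varphi=O(d+\sigma)$. The run with this $\varphi$ either stops early or outputs $p$.
\end{proof}

\begin{theorem}
Let $A\in\sn$ be rational, and suppose that $A\in\cpnrat$ or $A\notin\cpn$. Let $\sigma$ be the least size of a rational cp-factorization or of a rational separating witness, respectively. One can decide which case holds, and find such a certificate, in time $3^n\cdot\poly(\size A,\sigma)$.
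\end{theorem}

\begin{proof}
We may assume $A\neq0$. If $A\notin\cpn$, the convex set $K=\{B\in\copn:\langle A,B\rangle<0\}$ has interior points, hence rational points. Lemma~\ref{lem:qp} with $U=L=\R^n$ gives a separation oracle for $K$, whose running time is $2^n$ times a polynomial. We interleave Lemma~\ref{lem:point} for $K$ with Theorem~\ref{thm:main}.
\end{proof}

\section{Rounding approximate cp-factorizations}\label{sec:round}

Recovering a vector of $D_H$ from an approximation by continued fractions needs a number of correct digits proportional to $\log H$. Moreover, factorizations often come in continuous families, and a numerical method need not converge to a rational member. We show that much less information suffices. For the related problem of rounding semidefinite programs see \cite{PP} in the strictly feasible case, and \cite{DLM} for a heuristic on the boundary.

\subsection{The rounding theorem}

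Put
\[
\ell=\lceil\log_22n\rceil,\qquad\gamma=1/\lceil\sqrt{10\ell}\,\rceil.
\]
For $n\le512$ we have $\gamma\ge1/10$. A \emph{truncation} of $x\in\R^n_{\ge0}$ is obtained by replacing all entries below some threshold by zero.

\begin{definition}
A nonzero vector $v\ge0$ is \emph{close} to $x\in\R^n_{\ge0}$ if there are a truncation $\bar x$ of $x$ and a number $s>0$ with $|sv_k-\bar x_k|\le\gamma\bar x_k$ for all $k$.
\end{definition}

\begin{theorem}\label{thm:round}
Let a rational $A\in\sn$ and $x_1,\dots,x_m\in\Q^n_{\ge0}$ be given. Suppose that $A$ has a cp-factorization by vectors of $D_H$, each of which is close to some $x_i$. Then a rational cp-factorization of $A$ can be computed deterministically in time polynomial in the input size and $\log H$, without knowledge of $H$.
\end{theorem}

Several vectors may be close to the same $x_i$. The computed factorization can differ from the assumed one.

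\subsection{Flat decompositions}

The next lemma uses a Hadamard transform with random signs, as in \cite{AC}, which we derandomize by conditional expectations.

\begin{lemma}\label{lem:flat}
Given a rational positive semidefinite $M\in\sn$, one can find in polynomial time $z_j\in\Q^n$ and $p_j\in\Q_{\ge0}$ with
\[
M=\sum_jp_jz_jz_j^\T,\qquad\sum_jp_j=1,\qquad|z_{jk}|\le3\sqrt{\ell M_{kk}}\quad\text{for all }j,k.
\]
\end{lemma}

\begin{proof}
Symmetric Gaussian elimination gives $M=\sum_{j=1}^nd_ju_ju_j^\T$ with rational $d_j>0$ and $u_j\in\Q^n$, where $u_j=0$ is allowed. After rescaling the $u_j$ by rational approximations of $\sqrt{d_j}$ we have $1\le d_j\le1+1/n$. In particular $\sum_ju_{jk}^2\le M_{kk}$.

Let $q$ be the power of two with $n\le q<2n$, and let $(\chi_{ij})$ be the Sylvester--Hadamard matrix of order $q$. For $\xi\in\{\pm1\}^n$ put $y_i=\sum_{j=1}^n\chi_{ij}\xi_ju_j$. The columns of $(\chi_{ij})$ are orthogonal, so for every $\xi$
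\begin{equation}\label{eq:had}
M=\sum_{i=1}^q\frac1q\,y_iy_i^\T+\sum_{j=1}^n(d_j-1)u_ju_j^\T.
\end{equation}
Let $t=2\ell$ and
\[
\Psi(\xi)=\sum_{i=1}^q\ \sum_{k:\,M_{kk}>0}\bigl(y_{ik}^2/M_{kk}\bigr)^t.
\]
The even moments of a sum with independent uniform signs are at most those of a Gaussian of the same variance. For uniformly random $\xi$ this gives
\[
\mathbb E\,\Psi\le nq\,(2t-1)!!\le2n^2t^t\le(2t)^t.
\]
We fix the signs one at a time so that the conditional expectation of $\Psi$ never increases. This takes polynomial time, because the moments up to order $2t$ of a sum of independent variables can be computed exactly, summand by summand, with the binomial theorem.

The resulting $\xi$ has $\Psi(\xi)\le(2t)^t$, so $y_{ik}^2\le4\ell M_{kk}$. This also holds when $M_{kk}=0$. Thus the $k$-th entry of every vector in \eqref{eq:had} has absolute value at most $2\sqrt{\ell M_{kk}}$, and the weights add up to at most $2$. Multiply the vectors by $3/2$ and the weights by $4/9$, and give the remaining weight to the zero vector.
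\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}

We replace the list $x_1,\dots,x_m$ by the list of all nonzero truncations of its members, which is at most $n$ times as long. Then no further truncation is needed.

Consider symmetric matrices with rows and columns indexed by $0,\dots,n$, and let $e_0,\dots,e_n$ be the unit vectors. Let $K$ be the set of tuples $(Y_1,\dots,Y_m)$ of positive semidefinite matrices whose lower right $n\times n$ blocks add up to $A$ and which satisfy the linear inequalities
\begin{equation}\label{eq:box}
Y_i[e_k-x_{ik}e_0]\le\gamma^2x_{ik}^2\,Y_i[e_0]\qquad(i=1,\dots,m;\ k=1,\dots,n).
\end{equation}
Symmetric Gaussian elimination gives a polynomial time separation oracle for this convex set.

We claim that $K$ contains a rational point of polynomial size. Let $A=\sum_j\alpha_jv_jv_j^\T$ be the assumed factorization. By Carath\'eodory's theorem we may take the $v_jv_j^\T$ linearly independent, and then the $\alpha_j$ are rational and of polynomial size. Let $v_j$ be close to $x_{i(j)}$. The admissible scaling factors form a closed interval with endpoints of the form $(1\pm\gamma)x_{i(j)k}/v_{jk}$. Let $s_j$ be an endpoint. Then the matrices
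\[
Y_i=\sum_{j:\,i(j)=i}\alpha_j\begin{pmatrix}1/s_j\\v_j\end{pmatrix}\begin{pmatrix}1/s_j\\v_j\end{pmatrix}^{\!\T}
\]
form a point of $K$, since every summand satisfies \eqref{eq:box}. This proves the claim.

By Lemma~\ref{lem:point} we find some rational point of $K$ in polynomial time. It remains to factorize the lower right block of each of its components. We drop the index $i$ and put $\beta=Y[e_0]$. If $\beta=0$, then row $0$ of $Y$ vanishes, and \eqref{eq:box} forces $Y=0$. Otherwise
\[
Y=\beta\begin{pmatrix}1&\mu^\T\\\mu&\mu\mu^\T+M\end{pmatrix}
\]
with a rational vector $\mu$ and a rational positive semidefinite matrix $M$. Now \eqref{eq:box} reads $(\mu_k-x_k)^2+M_{kk}\le\gamma^2x_k^2$. With $p_j$ and $z_j$ from Lemma~\ref{lem:flat} we get
\[
\mu\mu^\T+M=\sum_j\frac{p_j}2\Bigl((\mu+z_j)(\mu+z_j)^\T+(\mu-z_j)(\mu-z_j)^\T\Bigr).
\]
The rational vectors $\mu\pm z_j$ are nonnegative, because the Cauchy--Schwarz inequality gives
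\[
|\mu_k\pm z_{jk}-x_k|\le|\mu_k-x_k|+3\sqrt{\ell M_{kk}}\le\sqrt{1+9\ell}\;\gamma x_k\le x_k.
\]
Clearing denominators completes the proof.\qed

\section{Matrices of fixed rank}\label{sec:rank}

\subsection{A bound for the height}

We need the following facts from real algebraic geometry. They follow from the bounds of Basu, Pollack, and Roy \cite{BPR} for quantifier elimination, for sample points, and for rational solutions of strict inequalities. Let a nonempty set be defined by a first order formula over the reals. Suppose that the number of variables, the number of polynomials, and their degrees are bounded in terms of $r$, and that the coefficients are rational of size at most $\tau$. Then, with computable implied constants:
\begin{enumerate}
\item[(R1)] If the set is open, it contains a rational point of size $O_r(\tau)$.
\item[(R2)] The set contains a point $\sum_{j<d}\theta^jq_j$, where $\theta$ is a real algebraic number of degree $d=O_r(1)$ and the $q_j$ are rational points of size $O_r(\tau)$.
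\end{enumerate}
For (R1), eliminate quantifiers and pass to a nonempty subset on which all occurring nonzero polynomials have fixed strict signs. For (R2), reduce a real univariate representation of a sample point modulo the minimal polynomial of its parameter.

The proof below splits algebraic equations into rational ones, as in the work of Khachiyan and Porkolab \cite{KP} and of Safey El Din and Zhi \cite{SZ} on convex semialgebraic sets.

\begin{lemma}\label{lem:height}
There is a computable function $c$ such that $\log h(A)\le c(r)\size A$ for all $n$ and all $A\in\cpnrat$ of rank $r\geq1$.
\end{lemma}

\begin{proof}
Let $A_0$ be a nonsingular principal $r\times r$ submatrix of $A$, and let $V$ be the product of the corresponding $r$ columns of $A$ with $A_0^{-1}$. Then $A=VA_0V^\T$, and $V$ contains an identity matrix. The cp-factorizations of $A$ correspond to factorizations of $A_0$ by vectors of the pointed cone $K=\{y\in\R^r:Vy\ge0\}$. The extreme rays of $K$ have integer generators of size $O_r(\size A)$.

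Fix a rational factorization $A_0=\sum_{i=1}^m\alpha_iy_iy_i^\T$ with $\alpha_i>0$, $0\neq y_i\in K$, and $m\le N=\binom{r+1}2$. Write $y_i=G_iz_i$, where the columns of $G_i$ are $d_i\le r$ of these generators and $z_i\in\Q^{d_i}$ is strictly positive. We have no bound for the sizes of the $z_i$.

We maintain rational subspaces $U_i\subseteq\R^{d_i}$ containing $z_i$, starting with $U_i=\R^{d_i}$. Let $\tau$ bound the sizes of $A_0$, of the $G_i$, and of the $U_i$. The cone
\[
C=\cone\{(G_iz)(G_iz)^\T:1\le i\le m,\ z\in U_i,\ z\ge0\}
\]
contains $A_0$. Since $z_i>0$, its span contains $(G_iz)(G_iz)^\T$ for all $z\in U_i$.

Suppose that $A_0$ is not in the relative interior of $C$. Then there is a symmetric $B$ with $\langle B,A_0\rangle=0$ which is nonnegative on $C$ and does not vanish on all of $C$. By (R2) we can take $B=\sum_{j<d}\theta^jB_j$ with rational $B_j$ of size $O_r(\tau)$. We have $B[G_iz_i]=0$ for every $i$, so $z_i$ is a local minimizer of $z\mapsto B[G_iz]$ on $U_i$. Hence $(G_iu)^\T BG_iz_i=0$ for all $u\in U_i$. Let $u$ run through a rational basis, and use that $1,\theta,\dots,\theta^{d-1}$ are linearly independent over $\Q$. We find that $z_i$ lies in
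\[
U_i'=\{z\in U_i:(G_iu)^\T B_jG_iz=0\text{ for all }u\in U_i\text{ and all }j\}.
\]
These rational subspaces have size $O_r(\tau)$. At least one is a proper subspace of $U_i$, as $B$ does not vanish on $C$. We replace each $U_i$ by $U_i'$ and repeat.

After at most $rN$ rounds, $A_0$ lies in the relative interior of $C$, and still $\tau=O_r(\size A)$. Choose generators of $C$ which form a basis of $\lin C$. Subtract a small positive multiple of their sum from $A_0$, and apply Carath\'eodory's theorem to the rest. This gives indices $i(1),\dots,i(k)$ with $k\le2N$ and nonnegative vectors $w_l\in U_{i(l)}$ with the following property: the matrices $(G_{i(l)}w_l)(G_{i(l)}w_l)^\T$ span $\lin C$, and $A_0$ is a combination of them with strictly positive coefficients.

This property defines an open subset of $U_{i(1)}\times\dots\times U_{i(k)}$. Adding small multiples of $z_{i(l)}$ shows that it contains a tuple of strictly positive vectors. We apply (R1) to the open set of all such tuples, in coordinates given by the bases of the $U_i$, and get a rational one of size $O_r(\size A)$. The coefficients can then be chosen rational as well. So $A$ has a rational cp-factorization by the vectors $VG_{i(l)}w_l$, and clearing their denominators proves the lemma.
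\end{proof}

\subsection{Polynomial time}

\begin{theorem}\label{thm:rank}
Given a rational $A\in\sn$ of rank $r$, one can decide whether $A\in\cpnrat$, and if so compute a rational cp-factorization, in time $f(r)\,(n+1)^{2r}\poly(\size A)$. Here $f$ is computable, and the polynomial depends on neither $r$ nor $n$.
\end{theorem}

\begin{proof}
The case $r=0$ is trivial. Otherwise run Algorithm~1 once, with $\MQ=\{A\}$, the third list from the proof of Theorem~\ref{thm:main}, and the bound $H$ from Lemma~\ref{lem:height}. It succeeds if and only if $A\in\cpnrat$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We finally show that the form of our bounds cannot be improved. Like Dickinson and Gijben \cite{DG}, we pass through the weak membership problem.

\begin{theorem}
Consider deterministic algorithms which compute a rational cp-factorization of every $A\in\cpnrat$ of rank at most $r$ in time $t(n,r)\cdot\poly(\size A,\log h(A))$.
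\begin{enumerate}
\item[(a)] Under the exponential time hypothesis, there is a constant $c>0$ such that no such algorithm has $t(n,r)=2^{cn}$.
\item[(b)] Unless $\mathrm{FPT}=\mathrm{W}[1]$, no such algorithm has $t(n,r)=f(r)$ with a computable function $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V\in\Z^{n\times r}$ have rank $r$, and suppose that $\{y:Vy\ge0\}$ is full-dimensional. Let $P$ be the polytope $\{y:Vy\ge0,\ e^\T Vy=1\}$. We show that such an algorithm computes $\min_{y\in P}B[y]$, for rational $B$, in time $t(n,r)\cdot\poly(\size V,\size B)$.

This value is the minimum of $\langle B,X\rangle$ on $K=\conv\{yy^\T:y\in P\}$. We regard $K$ as a convex body in the hyperplane $X[V^\T e]=1$. A center and radii of an inscribed and a circumscribed ball, all of polynomial size, can be computed as follows. Let the columns of $G$ be $r$ linearly independent vertices of $P$. Nonnegative diagonally dominant symmetric matrices are completely positive, so the isomorphism $X\mapsto GXG^\T$ maps those with entry sum $1$ into $K$. These include a relative ball of radius $1/(2r^3)$ around $(ee^\T+r\,\mathrm{Id})/(2r^2)$. The outer radius comes from the size bound for the vertices of $P$.

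Let $X$ be rational, and suppose that the relative ball of radius $\delta$ around $X$ lies in $K$. Let $K_T$ be the convex hull of the matrices $yy^\T$, where $y$ is a convex combination of $r$ vertices of $P$ with weights in $\frac1T\Z$. For some integer $T$ with $\log T=\poly(\size V,\log(1/\delta))$, every point of $K$ is within distance $\delta$ of $K_T$. Comparing support functions gives $X\in K_T$. Hence $A=VXV^\T$ lies in $\cpnrat$, has rank at most $r$, and satisfies $\log h(A)\le\poly(\size V,\log(1/\delta))$.

Given any rational $X$ in the hyperplane and any rational $0<\delta<1$, we run the algorithm on $VXV^\T$ for the corresponding number of steps and check its output. A valid factorization proves $X\in K$. In all other cases the ball of radius $\delta$ around $X$ is not contained in $K$. This is a weak membership oracle for $K$. By \cite[Theorem 4.3.2]{GLS} and binary search, polynomially many calls approximate the minimum to any polynomial number of bits. As in Lemma~\ref{lem:qp}, the minimum is a rational number of polynomial size, so we can recover it exactly.

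For (a), take $V=\mathrm{Id}$ and let $B-\mathrm{Id}$ be the adjacency matrix of a graph on $n$ vertices. By the Motzkin--Straus theorem \cite{MS}, the minimum is the reciprocal of the stability number. Under the exponential time hypothesis there is a $c>0$ such that this number cannot be computed in time $2^{cn}\poly(n)$, see \cite{IPZ}.

For (b), we use a result of Ari and Hildebrand \cite[Theorem 6.6]{AH1}: deciding whether an integral quadratic form takes a negative value on a rational polyhedral cone, given by inequalities, is W[1]-hard when parameterized by the dimension $r$. Intersect the cone with each of the $2^r$ orthants and pass to the linear span of each nonzero piece. This reduces the question to at most $2^r$ minimization problems of the above kind.
\end{proof}

\end{document}
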